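# A Sharp Structure Theorem for Local Minima in $k$-means, without Separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Zhang and Chen proved that, for a mixture of $k$ well-separated clusters, every local minimum of the population $k$-means objective consists of many-fit-one and one-fit-many associations, apart from almost-empty cells. Their theorem needs a separation of order at least $k^4$ cluster radii, and its errors grow with the diameter of the mixture.

We remove the separation assumption and determine how much of this structure holds at each accuracy. For clusters of scale $\sigma$ placed arbitrarily in $\mathbb R^d$, every local minimum has the structure with error $R$, apart from a fraction $O(\min\{k\sigma^2/R^2,\ d\sigma/R\})$ of the clusters and of the mass. For Gaussian mixtures with $d\ge4$, this rate is optimal up to a universal constant, simultaneously in $k$, $d$ and $R$. The structure therefore emerges at the scale $\sigma\min\{\sqrt k,d\}$. If, as in the original theorem, only the locations of the centers are constrained, then error $O(k\sigma/\sqrt{\log k})$ is achievable with no exceptional cluster. This order is also optimal.

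## 1 Introduction

Given data $x_1,\dots,x_n\in\mathbb R^d$, the $k$-means problem asks for centers $\beta=(\beta_1,\dots,\beta_k)$ minimizing $\sum_l\min_j\|x_l-\beta_j\|^2$. Suppose the data come from a mixture $f=\frac1k\sum_{s=1}^kf_s$, where $f_s$ has mean $\beta_s^*$. The population objective is then
$$G(\beta)=\int\min_{j\in[k]}\|x-\beta_j\|^2f(x)\,dx .$$
This function can have spurious local minima even when the clusters are far apart.

Qian, Zhang and Chen [13] discovered that these minima follow a common pattern. Either several fitted centers lie near one true center, or one fitted center lies near the mean of several true centers. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest distances between true centers. For clusters of radius $r$, their errors are of order $k^2\sqrt{r\Delta_{\max}}$, and $\Delta_{\min}$ must be at least of this order. In particular, $\Delta_{\min}\gtrsim k^4r$. We ask how much of the pattern survives at smaller separation and finer accuracy.

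### 1.1 Main Contributions

**Structure at every accuracy.** Our main result needs no assumption on the true centers.

**Theorem (Informal).** *For every $R>0$, every local minimum of $G$ splits into disjoint many-fit-one and one-fit-many associations with error $R$, after discarding a fraction $O(\min\{k\sigma^2/R^2,\ d\sigma/R\})$ of the clusters and of the mass. This fraction cannot be improved.*

Thus an accuracy $R\gg\sigma\min\{\sqrt k,d\}$ already accounts for almost all clusters. For uniform distributions on balls, $R\gg k^{1/4}r$ suffices in every dimension.

**A joint bound on split clusters.** Let $L_s$ be the distance from $\beta_s^*$ to the nearest fitted center. Let $\epsilon_s$ be the mass of cluster $s$ outside the Voronoi set that holds its largest share. The main new tool is a refinement of the inequality
$$\sum_{s=1}^k(\epsilon_sL_s)^2\le Ck^2\sigma^2, \tag{1}$$
which holds at every local minimum. A single term can be of order $k^2\sigma^2$. Bounding one cluster at a time therefore cannot give information below the scale $k\sigma$, whereas (1) does.

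### 1.2 Related Work

The closest work is [13]. We take from it the association types and the idea of using second-order optimality to control Voronoi boundaries, and through them the masses of the cells. For the Gaussian mixture likelihood, Jin et al. [6] exhibited spurious local optima. Chen, Song, Xi and Zhang [3] proved the analogous structure theorem for the likelihood, again under a separation condition. Mena [9] excludes certain many-fit-one configurations for an entropic transport loss. Hong et al. [5] use the structure to design algorithms.

Several of our tools are known. The Hessian of $G$ is due to Pollard [12], and Levrard [8] shows that it is positive definite when the density on the boundaries is small. We use Gaussian isoperimetry [2, 14] and its transfer to balls by a radial map [1, 10]. Mixon, Villar and Ward [11] used symmetry to produce exact fixed points of Lloyd's algorithm, as our examples do.

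## 2 Problem Setup

The letters $c,C$ denote positive universal constants that may change from line to line. We write $\mathbb P$ for the law with density $f$, and $\mathbb P_s,\mathbb E_s$ for probability and expectation under $f_s$.

### 2.1 Mixture Models

**Definition 1.** The mixture has *scale* $\sigma$ if each $\mathbb P_s$ is the image of $\mathcal N(0,I_d)$ under a $\sigma$-Lipschitz $C^1$ diffeomorphism $\Psi_s$ from $\mathbb R^d$ onto an open set $\Omega_s$.

We take $f_s$ continuous on $\Omega_s$ and zero elsewhere, so it is lower semicontinuous. Both models of [13] are covered.

- The Gaussian Mixture Model, with components $\mathcal N(\beta_s^*,\sigma^2I)$, has scale $\sigma$. So does any Gaussian mixture with covariances $0\prec\Sigma_s\preceq\sigma^2I$.
- The Stochastic Ball Model, with components uniform on balls of radius $r$, has scale $r\sqrt{e/d}$ (Appendix A.3).

### 2.2 Voronoi Sets and Associations

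The Voronoi set, or cell, of $\beta_i$ is $V_i=\{x:\|x-\beta_i\|\le\|x-\beta_j\|\ \forall j\}$.

**Definition 2.** An *$R$-association* for $\beta$ consists of a partition $[k]=\bigcup_{a=0}^mS_a$ of the fitted centers and a partition $[k]=\bigcup_{a=0}^mS_a^*$ of the true centers. The sets $S_0$ and $S_0^*$ may be empty. For each $a\ge1$, one of the following must hold.

- **(many/one-fit-one)** $S_a\neq\emptyset$, $S_a^*=\{s\}$, and $\|\beta_i-\beta_s^*\|\le R$ for all $i\in S_a$.
- **(one-fit-many)** $S_a=\{i\}$, $|S_a^*|\ge2$, and $\big\|\beta_i-\frac1{|S_a^*|}\sum_{s\in S_a^*}\beta_s^*\big\|\le R$.

Its *defect* is
$$\frac{|S_0^*|}{k}+\sum_{i\in S_0}\mathbb P(V_i).$$
It is *faithful* if, for all $a\ge1$, $i\in S_a$ and $s\in S_a^*$, either $\|\beta_i-\beta_s^*\|\le R$ or $\mathbb P_s(V_i)>1/2$.

The theorems of [13] give an association with $S_0^*=\emptyset$ and with almost-empty cells in $S_0$. Faithfulness is an additional property that ties the association to the actual clustering. When $R<\Delta_{\min}/2$, it implies that the cell of a one-fit-many center holds the majority of each of its clusters, with at most one exception.

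## 3 Main Results

### 3.1 Structure of Local Minima

**Theorem 1 (Structure at every accuracy).** *Let $\beta$ be a local minimum of $G$ for a mixture of scale $\sigma$. For every $R>0$, there is a faithful $R$-association with defect at most*
$$C\min\Big\{\frac{k\sigma^2}{R^2},\ \frac{d\sigma}{R}\Big\}.$$

Dropping faithfulness gains a logarithm.

**Theorem 2 (Locations only).** *In the same setting, for every $R>0$ there is an $R$-association with defect at most*
$$\frac{Ck\sigma^2}{R^2\log\big(2+R/(\sigma\sqrt k)\big)}.$$
*In particular, for $k\ge2$ and $R\ge Ck\sigma/\sqrt{\log k}$, there is one with $S_0^*=\emptyset$ and $\sum_{i\in S_0}\mathbb P(V_i)<\frac1{2k}$.*

Both theorems are proved in Section 6.

### 3.2 Tightness of the Bounds

**Theorem 3 (Lower bounds).** *In each case below, there is a Gaussian Mixture Model with $\Delta_{\min}\ge10R$ and a local minimum of $G$ with the stated property.*

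1. *If $d\ge4$ and $C\sigma\min\{\sqrt k,d\}\le R\le ck\sigma$, then every faithful $R$-association satisfies*
$$\frac{|S_0^*|}k\ge c\min\Big\{\frac{k\sigma^2}{R^2},\ \frac{d\sigma}{R}\Big\}.$$
2. *If $d\ge k\ge C$ and $R\le ck\sigma/\sqrt{\log k}$, then every $R$-association has $S_0^*\ne\emptyset$.*

The proof is in Appendix B. Up to constants, Part 1 covers the whole range in which the bound of Theorem 1 lies between $1/k$ and $1$. Part 2 matches the last assertion of Theorem 2.

## 4 Implications and Connections

**The original theorems.** In the ball model, take $R=k^2\sqrt{r\Delta_{\max}}$. Theorem 1 gives defect $O(r/(k^3\Delta_{\max}))$, while [13, Theorem 1] bounds each almost-empty cell by $O(k\sqrt{r/\Delta_{\max}})$. Under their separation condition with a large enough constant, our defect is below $1/k$, which forces $S_0^*=\emptyset$. The same comparison applies to their Gaussian theorem, with $r=\sigma\sqrt{\min\{2k,d\}}$. So Theorem 1 contains both results, up to constants.

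**The separation threshold.** Take $R=\Delta_{\min}/10$. In the Gaussian model, the defect vanishes once $\Delta_{\min}\gg\sigma\min\{\sqrt k,d\}$. By Theorem 3, for $d\ge4$ and large $k$, a constant fraction of the clusters can violate the faithful structure when $\Delta_{\min}$ is of this order.

**Ball mixtures.** In the ball model, Theorem 1 gives defect at most
$$C\min\Big\{\frac{kr^2}{dR^2},\ \frac{r\sqrt d}{R}\Big\}\le C\Big(\frac{k^{1/4}r}{R}\Big)^{4/3}.$$

## 5 Preliminary Properties of Local Minima

Rescale so that $\sigma=1$, and fix a local minimum $\beta$.

Assign each point to a nearest center, breaking ties measurably. Freezing this assignment gives a quadratic upper bound on $G$ that is tight at $\beta$. Hence each center is the centroid of its part whenever that part has positive mass (cf. [13, Lemma 2]). Coincident centers must therefore have null cells, since otherwise we could split their cell by a hyperplane through them.

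We put all centers with null cells in $S_0$ and delete them. This can only increase the objective and leaves its value at $\beta$ unchanged, so what remains is still a local minimum. The remaining cells change by null sets. From now on there are at most $k$ centers, all distinct, each the centroid of a cell of positive mass.

**Notation.** Put $\bar f=\sum_sf_s$, $D=\min\{k,d\}$, $\tau(p)=\sqrt{2\log(1/p)}$, and
$$p_{is}=\mathbb P_s(V_i),\quad \tau_{is}=\tau(p_{is}),\quad y_{is}=\beta_s^*-\beta_i,\quad M_i=\sum_sp_{is},\quad M_J=\sum_{i\in J}M_i .$$
Then $\sum_ip_{is}=1$ and $\sum_iM_i=k$. A pair $(i,s)$ is *minor* if $0<p_{is}\le1/2$, in which case $\tau_{is}>1$. On the facet shared by $V_i$ and $V_j$, set $\delta(x)=\|\beta_i-\beta_j\|$. Boundary integrals use $(d-1)$-dimensional Hausdorff measure.

### 5.1 Second-Order Condition

The first lemma expresses positivity of the diagonal blocks of Pollard's Hessian. Appendix A.1 proves it without assuming that $f$ is continuous.

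**Lemma 1.** *For every $i$ and every $v\in\mathbb R^d$,*
$$\int_{\partial V_i}\frac{\langle x-\beta_i,v\rangle^2}{\delta(x)}\,\bar f\le M_i\|v\|^2. \tag{2}$$

### 5.2 Concentration and Isoperimetry

**Lemma 2.** *Let $V$ be a convex polyhedron. There are universal constants $c_1,K>0$ such that the following hold for each $s$.*

(a) *We have $\mathbb E_s\|x-\beta_s^*\|^2\le d$. For a unit vector $v$, a closed set $A$ with $\mathbb P_s(A)=p>0$, and $t\ge0$,*
$$\mathbb P_s\big(\langle x-\beta_s^*,v\rangle\ge t\big)\le e^{-t^2/2},\qquad \mathbb P_s\big(\operatorname{dist}(x,A)>\tau(p)+t\big)\le e^{-t^2/2}.$$

(b) *If $E\in\{V,V^c\}$ has $\mathbb P_s(E)\le1-\alpha$ with $\alpha>0$, and $w\ge0$ is $1$-Lipschitz, then*
$$\mathbb E_s[w\mathbf 1_E]\le\frac2\alpha\Big(\int_{\partial V}wf_s+\mathbb P_s(E)\Big).$$

(c) *If $p=\mathbb P_s(V)\in(0,1/2]$ and $U$ is closed with $\mathbb P_s(U^c)\le p/2$, then*
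$$\int_{\partial V\cap\{\operatorname{dist}(x,U)\le K\}}f_s\ge2c_1p\,\tau(p).$$

The proof is in Appendix A.2. By (a) and convexity, $V_i$ contains a point within $\tau_{is}$ of $\beta_s^*$ whenever $p_{is}>0$. That point is at least as close to $\beta_i$ as to any other center, so
$$\|y_{is}\|\le\min_j\|y_{js}\|+2\tau_{is}. \tag{3}$$

### 5.3 Rounding the Centroid Condition

The next lemma replaces the fractional shares $p_{is}$ by whole clusters, at a cost that does not depend on where the clusters lie.

**Lemma 3.** *Fix $i$ and $\alpha\in(0,1/2]$. If $\{s:p_{is}>1/2\}\subseteq A\subseteq\{s:p_{is}\ge\alpha\}$, then*
$$\Big\|\sum_{s\in A}y_{is}\Big\|\le\frac2\alpha\big(3\sqrt D\,M_i+|A|\big).$$

*Proof.* Let $v$ be a unit vector and $\ell(x)=\langle x-\beta_i,v\rangle$. The centroid condition reads $\sum_s\mathbb E_s[\ell\mathbf 1_{V_i}]=0$. Applying Lemma 2(b) with $w=|\ell|$,
$$\sum_{s\in A}\langle y_{is},v\rangle=\sum_{s\in A}\mathbb E_s[\ell\mathbf 1_{V_i^c}]-\sum_{s\notin A}\mathbb E_s[\ell\mathbf 1_{V_i}]\le\frac2\alpha\Big(\int_{\partial V_i}|\ell|\bar f+|A|+M_i\Big).$$
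Let $\Pi$ be the orthogonal projection onto the span of the vectors $\beta_j-\beta_i$. Its rank is at most $D$, and $\|\Pi(x-\beta_i)\|\ge\delta(x)/2$ on $\partial V_i$. Summing (2) over an orthonormal basis of this span gives $\int_{\partial V_i}\delta\bar f\le4DM_i$. By Cauchy–Schwarz and (2), $\int_{\partial V_i}|\ell|\bar f\le2\sqrt D\,M_i$. ∎

## 6 Proof of Theorems 1 and 2

Both theorems follow from the next result, which is proved in Section 6.1.

**Theorem 4 (Split clusters).**

1. *We have $\sum_{(i,s)\text{ minor}}p_{is}\|y_{is}\|\le13dk$.*
2. *The minor pairs can be divided into tail, narrow and wide pairs with the following properties.*
   - *Each tail pair satisfies $p_{is}\le\exp(-c\|y_{is}\|^2)$.*
   - *Each narrow pair satisfies $p_{is}\|y_{is}\|^2\le CM_i$.*
   - *For every set $J$ of fitted centers,*
$$\sum_{s}\Big(\sum_{i\in J:\ (i,s)\text{ wide}}p_{is}\tau_{is}\|y_{is}\|\Big)^2\le CkM_J. \tag{4}$$

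This implies (1). Indeed, $\epsilon_sL_s$ is at most the sum of $p_{is}\|y_{is}\|$ over the minor pairs $(i,s)$. For each $s$, the tail and narrow pairs have $\sum_ip_{is}\|y_{is}\|^2\le Ck$, so they contribute at most $C\sqrt k$. The wide pairs are covered by (4).

We now construct the association. Put $\rho=R/15$ and fix $\alpha\in(0,1/2]$ with
$$\alpha\rho\ge50\sqrt D. \tag{5}$$

**Step 1 (classifying the pairs).** Call cluster $s$ *near* if $\min_i\|y_{is}\|\le\rho$, and *far* otherwise.

- A pair $(i,s)$ is *close* if $s$ is near and $\|y_{is}\|\le2\rho$.
- A far cluster with $\max_ip_{is}>\alpha$ is *owned* by one center attaining the maximum. Let $F_i$ be the set of clusters owned by $i$, and $Q$ the set of far clusters with no owner.
- A pair with $p_{is}>0$ is *stray* if it is not close and $s\notin F_i$.

If $p_{is}>1/2$, then either $s\in F_i$ or, by (3), the pair is close. Hence every stray pair is minor, and by definition it has $\|y_{is}\|>\rho$.

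Let $N_i$ and $X_i$ be the sums of $p_{is}$ over the close and the stray pairs of $i$, respectively. Define
$$J=\{i:X_i>M_i/2\}.$$

**Step 2 (groups with one fitted center).** Let $T$ be a maximal set of near clusters whose true centers are pairwise more than $4\rho$ apart. Each fitted center is close to at most one member of $T$.

The numbers $p_{is}$, over close pairs with $s\notin T$, sum to at least $N_i-1$ for each $i$ and to at most $1$ for each $s$. By Hall's theorem, there are disjoint sets $B_i$ of clusters outside $T$ such that every member of $B_i$ is close to $i$ and $|B_i|\ge N_i-2$.

Give each center $i\notin J$ the clusters $F_i\cup B_i$. Suppose their number $n_i$ is positive. Then $|F_i|+N_i\le3n_i$, and so $M_i\le2(|F_i|+N_i)\le6n_i$.

Let $A_i$ be the set of near clusters with $p_{is}>1/2$. These are close to $i$, so $|F_i\cup A_i|\le|F_i|+2N_i\le6n_i$. Lemma 3 and (5) give $\|\sum_{s\in F_i\cup A_i}y_{is}\|\le\rho n_i$. Therefore
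$$\Big\|\sum_{s\in F_i\cup B_i}y_{is}\Big\|\le\rho n_i+2\rho|A_i|+2\rho|B_i|\le15\rho n_i .$$
So $\beta_i$ is within $R$ of the mean of its clusters.

Next, give every unassigned near cluster outside $T$ to a nearest fitted center. Each such cluster is within $\rho$ of that center, so every center remains within $R$ of the mean of its clusters.

**Step 3 (many-fit-one groups).** Consider the fitted centers that have no cluster yet but belong to a close pair. Attach each of them to a nearest member of $T$, which is within $6\rho$ by maximality of $T$. A member of $T$ and its attached centers, if there are any, form a many/one-fit-one group.

If $s\in T$ has no attached center, give it to a nearest fitted center $i$. This center already received clusters in Step 2. Otherwise it would have been attached to $s$, since it is within $\rho$ of $s$ and more than $3\rho$ from the rest of $T$. The error of its group stays at most $R$.

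Put all remaining centers in $S_0$ and all remaining clusters in $S_0^*$. This is an $R$-association, and it is faithful when $\alpha=1/2$.

We have $S_0^*=Q\cup\bigcup_{i\in J}F_i$. A center $i\notin J$ has a close pair or owns a cluster, because $M_i>0$, so it is not in $S_0$. Thus
$$k\cdot\text{defect}\le|Q|+\sum_{i\in J}|F_i|+M_J. \tag{6}$$

**Step 4 (the bound in terms of $d$).** Let $\alpha=1/2$. Then $|F_i|\le2M_i$, $|Q|\le\sum_iX_i$ and $M_J\le2\sum_iX_i$. Part 1 of Theorem 4 gives $\sum_iX_i\le13dk/\rho$. By (6),
$$\text{defect}\le91d/\rho. \tag{7}$$

**Step 5 (the bound in terms of $k$).** Suppose $\alpha\rho\ge C_2\sqrt k$, where $C_2\ge50$ is a large universal constant. Among the minor pairs with $\|y_{is}\|>\rho$, Theorem 4 gives three facts.

(i) A tail pair has $p_{is}\le\rho^{-4}<\alpha$.

(ii) A narrow pair has $p_{is}\le M_i/(8k)$.

(iii) For each $i$, at most $M_i/8$ of these pairs have $p_{is}>\alpha$.

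To see (iii), sum $p_{is}^2\|y_{is}\|^2$ over the narrow and wide pairs of $i$. The narrow bound and (4), applied to $\{i\}$, show that the sum is at most $CkM_i$. Each pair counted in (iii) is narrow or wide by (i), and contributes at least $C_2^2k$.

Fact (iii) implies $|F_i|\le3M_i$.

For $s\in Q$, the tail pairs carry mass at most $k\rho^{-4}\le1/4$, and the narrow pairs at most $1/8$. So the wide pairs carry mass at least $1/2$. They all have $\tau_{is}\ge\tau(\alpha)$ and $\|y_{is}\|>\rho$. Applying (4) to the set of all centers gives
$$|Q|\le\frac{Ck^2}{\rho^2\tau(\alpha)^2}.$$

Let $Y$ be the total mass of the wide stray pairs with $i\in J$ and $p_{is}\le\alpha$. By (i)–(iii),
$$\frac{M_J}2\le\sum_{i\in J}X_i\le Y+\frac{M_J}4+\frac{k^2}{\rho^4}.$$
Cauchy–Schwarz over $s$ and (4) give $Y\rho\,\tau(\alpha)\le Ck\sqrt{M_J}$. We also have $\tau(\alpha)\le\rho$, because $\alpha\ge1/\rho$. It follows that $M_J\le Ck^2/(\rho\,\tau(\alpha))^2$. By (6),
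$$\text{defect}\le\frac{Ck}{\rho^2\log(1/\alpha)}. \tag{8}$$

**Summary.** The trivial association with $m=0$ is faithful and has defect $2$, and no association has a larger defect.

For Theorem 1, use the trivial association if $\rho<100\sqrt D$, since the claimed bound then exceeds $2$ for large $C$. Otherwise take $\alpha=1/2$. Then (7) holds. The bound $Ck/\rho^2$ follows from (8) if $\rho\ge2C_2\sqrt k$, and is trivial if not.

For Theorem 2, use the trivial association if $\rho<2C_2\sqrt k$. Otherwise take $\alpha=C_2\sqrt k/\rho$ in (8). When $R\ge Ck/\sqrt{\log k}$ with $C$ large, the defect is below $1/(2k)$, which gives the last assertion. ∎

### 6.1 Proof of Theorem 4

**Part 1.** On $\partial V_i$ we have $\delta(x)\le2\|x-\beta_i\|$. Summing (2) over a basis therefore gives $\int_{\partial V_i}\|x-\beta_i\|\bar f\le2dM_i$. By Lemma 2(b) with $\alpha=1/2$,
$$\sum_{s:\,(i,s)\text{ minor}}\mathbb E_s\big[\|x-\beta_i\|\mathbf 1_{V_i}\big]\le4(2d+1)M_i .$$
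Now use $\|y_{is}\|\le\|x-\beta_i\|+\|x-\beta_s^*\|$ and sum over $i$. The total is at most $4(2d+1)k+k\sqrt d\le13dk$.

**Proof strategy for Part 2.** Each minor pair has a typical value $\theta$ of $\delta$ on its boundary. A small $\theta$ makes a center unstable when it moves toward the cluster. A large $\theta$ makes centers unstable when they move toward a fixed fitted center. The second perturbation does not depend on the cluster, so its effect can be summed over all clusters. Multiplying the two estimates cancels $\theta$.

**Key quantities.** Put $\kappa=K+2$. Call a minor pair $(j,s)$ a *tail* pair if $\|y_{js}\|<2\kappa\tau_{js}$. Then $p_{js}\le\exp(-\|y_{js}\|^2/(8\kappa^2))$, as required.

Now let $(j,s)$ be any other minor pair. By (3),
$$\|y_{js}\|\le2\|y_{is}\|\quad\text{for all }i. \tag{9}$$
Put $u=y_{js}/\|y_{js}\|$ and $q_{js}=c_1p_{js}\tau_{js}$. Let $\nu_{js}$ be the surface measure with density $f_s$ on
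$$\partial V_j\cap\{x:\langle x-\beta_j,u\rangle\ge\|y_{js}\|/2\}.$$

For any $i$ with $p_{is}>0$, consider
$$U=\{x:\langle x-\beta_s^*,u\rangle\ge-2\tau_{js},\ \operatorname{dist}(x,V_i)\le\tau_{is}+2\tau_{js}\}.$$
Lemma 2(a) gives $\mathbb P_s(U^c)\le2p_{js}^4\le p_{js}/2$. Every point within $K$ of $U$ satisfies $\langle x-\beta_j,u\rangle\ge\|y_{js}\|-\kappa\tau_{js}\ge\|y_{js}\|/2$. Lemma 2(c) therefore yields
$$\nu_{js}\{x:\operatorname{dist}(x,V_i)\le\tau_{is}+\kappa\tau_{js}\}\ge2q_{js}. \tag{10}$$

In particular, $\nu_{js}$ has mass at least $2q_{js}$. Since $\delta$ takes finitely many values, there is $\theta_{js}>0$ with
$$\nu_{js}\{\delta<\theta_{js}\}<q_{js}\le\nu_{js}\{\delta\le\theta_{js}\}. \tag{11}$$
Call the pair *narrow* if $\theta_{js}<16\kappa\tau_{js}$, and *wide* otherwise.

**Moving a center toward a cluster.** Apply (2) to $V_j$ with $v=u$. Keep only the component $f_s$, and only the part of the boundary measured on the right side of (11). This gives
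$$q_{js}\|y_{js}\|^2\le4M_j\theta_{js}. \tag{12}$$
For a narrow pair, it follows that $p_{js}\|y_{js}\|^2\le64\kappa M_j/c_1$, as required.

**Moving centers toward a fixed center.** Fix $i$. Let $\mathcal W_i$ be the set of pairs $(j,s)$ such that $(i,s)$ and $(j,s)$ are both wide and $\theta_{js}\ge\theta_{is}$. We allow $j=i$. We claim that
$$\sum_{(j,s)\in\mathcal W_i}q_{js}\theta_{js}\le128k. \tag{13}$$

Set $v_i=0$, and $v_l=(\beta_i-\beta_l)/\|\beta_i-\beta_l\|$ for $l\ne i$. On the facet shared by $V_j$ and $V_{j'}$, define
$$h(x)=\frac{\langle x-\beta_j,v_j\rangle^2+\langle x-\beta_{j'},v_{j'}\rangle^2}{\delta(x)}.$$
Each facet bounds two cells. Summing (2) over all cells, with direction $v_l$ for $V_l$, gives
$$\sum_{j,s}\int_{\partial V_j}hf_s\le2k. \tag{14}$$

Let $(j,s)\in\mathcal W_i$. Both pairs are wide, so $\tau_{is}+\kappa\tau_{js}\le\theta_{js}/8$. By (10) and (11), the set
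$$Z=\{x\in\partial V_j:\ \delta(x)\ge\theta_{js},\ \operatorname{dist}(x,V_i)\le\theta_{js}/8\}$$
satisfies $\int_Zf_s\ge q_{js}$.

Take $x\in Z$ on the facet shared with $V_{j'}$. By the triangle inequality, some $l\in\{j,j'\}$ has $\|\beta_i-\beta_l\|\ge\delta(x)/2$, and in particular $l\ne i$. Every $z\in V_i$ satisfies $\langle z-\beta_l,v_l\rangle\ge\|\beta_i-\beta_l\|/2$. Hence
$$\langle x-\beta_l,v_l\rangle\ge\frac{\delta(x)}4-\operatorname{dist}(x,V_i)\ge\frac{\delta(x)}8 .$$
Thus $h\ge\theta_{js}/64$ on $Z$, and (14) gives (13).

**Combining the two estimates.** Expand the square below and order each pair of indices by the value of $\theta$. Applying (9), (12) and (13) in turn,
$$\begin{aligned}
\sum_s\Big(\sum_{i\in J:\,(i,s)\text{ wide}}q_{is}\|y_{is}\|\Big)^2
&\le2\sum_{i\in J}\sum_{(j,s)\in\mathcal W_i}q_{is}\|y_{is}\|\,q_{js}\|y_{js}\|\\
&\le4\sum_{i\in J}\sum_{(j,s)\in\mathcal W_i}q_{is}\|y_{is}\|^2q_{js}\\
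&\le16\sum_{i\in J}M_i\sum_{(j,s)\in\mathcal W_i}\theta_{is}q_{js}\ \le\ 2048\,kM_J .
\end{aligned}$$
The last step also uses $\theta_{is}\le\theta_{js}$. This proves (4). ∎

## 7 Conclusion

We have shown that the many-fit-one and one-fit-many structure holds without separation, and have found the optimal trade-off between the accuracy of a faithful association and its defect.

Several questions remain open. Our lower bounds concern Gaussian mixtures with $d\ge4$. For associations that need not be faithful, we proved optimality only of the accuracy at which the last exceptional cluster disappears. We have not treated unequal weights or finite samples.

## Appendix A: Proofs for Sections 2 and 5

### A.1 Proof of Lemma 1

We may assume that there are at least two centers and that $\|v\|=1$. Put $\ell(x)=\langle x-\beta_i,v\rangle$ and
$$g_t(x)=\|x-\beta_i-tv\|^2-\min_{j\ne i}\|x-\beta_j\|^2 .$$
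By the centroid condition, moving $\beta_i$ to $\beta_i+tv$ changes $kG$ by
$$\int\big(\min\{g_t,0\}-\min\{g_0,0\}\big)\bar f=t^2M_i-\int_{\{g_0g_t<0\}}|g_t|\,\bar f .$$
This is nonnegative for small $t>0$.

Choose a compact subset of the relative interior of each facet of $V_i$, and let $\Gamma$ be their union. Near $\Gamma$, write $x=z+tu\,\mathbf n$, where $z\in\Gamma$ and $\mathbf n$ is the outer unit normal. For bounded $u$ and small $t$, these regions are disjoint, and
$$g_0(x)=2t\delta(z)u,\qquad g_t(x)=2t\big(\delta(z)u-\ell(z)\big)+O(t^2).$$
If $u$ lies strictly between $0$ and $\ell(z)/\delta(z)$, the two signs differ for small $t$. The integral of $2|\delta u-\ell|$ over this interval is $\ell^2/\delta$. Fatou's lemma and lower semicontinuity of $\bar f$ give $M_i\ge\int_\Gamma(\ell^2/\delta)\bar f$. Now let $\Gamma$ exhaust the facets. ∎

### A.2 Proof of Lemma 2

Let $\varphi,\Phi$ be the standard normal density and distribution function, and put $I=\varphi\circ\Phi^{-1}$. We use three classical facts about the standard Gaussian measure [2, 7, 14].

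- A $1$-Lipschitz function has variance at most $1$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- The $t$-neighborhood of a set of measure $p$ has measure at least $\Phi(\Phi^{-1}(p)+t)$.
- A set of measure $p$ has Gaussian perimeter at least $I(p)$.

The function $I$ is concave and symmetric about $1/2$. It satisfies $I(p)\ge\frac12\min\{p,1-p\}$, and $I(p)\ge c_0p\,\tau(p)$ for $p\le1/2$, with $c_0$ universal.

Part (a) follows by composing with $\Psi_s$ and using $\Phi^{-1}(p)\ge-\tau(p)$.

For $E\in\{V,V^c\}$ and Lipschitz $w\ge0$, we have
$$\int_0^\infty I\big(\mathbb P_s(E\cap\{w>t\})\big)\,dt\le\int_{\partial V}wf_s+\mathbb E_s\big[\|\nabla w\|\mathbf 1_E\big]. \tag{15}$$
Indeed, the right side bounds the $f_s$-weighted total variation of $w\mathbf 1_E$ in $\Omega_s$. Since $\Psi_s$ is $1$-Lipschitz, a change of variables shows that it also bounds the Gaussian total variation of $(w\mathbf 1_E)\circ\Psi_s$. The coarea formula and the third fact give (15).

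Part (b) follows from (15), because $I(p)\ge\alpha p/2$ for $p\le1-\alpha$.

For (c), take $E=V$ and $w=(1-\operatorname{dist}(x,U)/K)_+$. The left side of (15) is at least $I(p/2)\ge c_0p\,\tau(p)/2$. The gradient term is at most $p/K$. Choose $K=4/c_0$ and $c_1=c_0/8$. ∎

### A.3 The Scale of a Ball

Define $\sigma_0=r/\big(\sqrt2\,\Gamma(1+d/2)^{1/d}\big)$ and
$$\psi(t)^d=\sigma_0^d\,d\int_0^tu^{d-1}e^{-u^2/2}\,du .$$
The map $x\mapsto\psi(\|x\|)x/\|x\|$ is a diffeomorphism onto the open ball of radius $r$. It sends $\mathcal N(0,I_d)$ to the uniform distribution, and its derivative has eigenvalues $\psi'(t)$ and $\psi(t)/t$.

We have $\sigma_0te^{-t^2/(2d)}\le\psi(t)\le\sigma_0t$. Hence $\psi'(t)=\sigma_0^dt^{d-1}e^{-t^2/2}/\psi(t)^{d-1}\le\sigma_0$, and the map is $\sigma_0$-Lipschitz. Finally, $\Gamma(1+x)\ge(x/e)^x$ gives $\sigma_0\le r\sqrt{e/d}$.

## Appendix B: Proof of Theorem 3

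Let $\sigma=1$. A *block* is a finite family of standard Gaussian clusters together with a prescribed number of fitted centers. Its objective is $\int\min_i\|x-\beta_i\|^2\bar f$, where $\bar f$ is the sum of its densities. We construct strict local minima of blocks, and then combine blocks to obtain exactly $k$ clusters and $k$ centers.

### B.1 Combining Blocks

Suppose each block $u$ has a nonempty compact set $\mathcal K_u$ of configurations on which its objective is constant. Suppose the objective is strictly larger elsewhere in some neighborhood of $\mathcal K_u$. A strict local minimum is an example. So is the set of global minimizers for a single Gaussian with any number of centers, which is nonempty and compact [4, Theorem 4.12].

Translate block $u$ by $\lambda z_u$, where the vectors $z_u$ are distinct, and fix a small $\zeta>0$. As $\lambda\to\infty$, the combined objective converges to the sum of the block objectives. The convergence is uniform on the product of the closed $\zeta$-neighborhoods of the $\mathcal K_u$. For large $\lambda$, the minimum over this product is therefore attained in its interior. This gives a local minimum of the combined objective whose part in block $u$ is within $\zeta$ of the translate of $\mathcal K_u$.

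Given blocks with fewer than $k$ clusters in total, and no more centers than clusters, we *pad* them as follows. We add single Gaussians until there are $k$ clusters and give each one center. We then give all surplus centers to one of the added Gaussians.

### B.2 Symmetric Blocks

Let $2\le n<d$, and suppose the true centers lie in the span of $e_1,\dots,e_{n+1}$. Suppose they are invariant under the reflection $x_{n+1}\mapsto-x_{n+1}$ and under a doubly transitive group of permutations of the first $n$ coordinates.

Let $W_i=\{x:x_i\ge x_j\ \forall j\le n\}$, and let $\beta_i$ be its centroid. By symmetry, all $W_i$ have the same $\bar f$-mass $M$, and
$$\beta_i=be_i+b'(e_1+\dots+e_n)\quad\text{with }b>0 .$$
So $W_i$ is the Voronoi set of $\beta_i$, the configuration is critical, and $\delta=\sqrt2\,b$.

By Pollard's formula [12], the Hessian in the direction $(v_1,\dots,v_n)$ is
$$2M\sum_i\|v_i\|^2-2\sum_{i<j}\int_{W_i\cap W_j}\frac{\big(\langle x-\beta_i,v_i\rangle-\langle x-\beta_j,v_j\rangle\big)^2}{\sqrt2\,b}\,\bar f .$$
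Bound each squared difference by twice the sum of the squares. The configuration is then a strict local minimum provided that
$$\int_{\partial W_i}\langle x-\beta_i,v\rangle^2\bar f<\frac{bM}{\sqrt2}\quad\text{for all $i$ and all unit vectors }v. \tag{16}$$

To check (16), we use the following estimate. If $\min\{p_{is},1-p_{is}\}\le\epsilon\le1/2$, then
$$\int_{\partial W_i}\langle x-\beta_i,v\rangle^2f_s\le C\epsilon\,\tau(\epsilon)\big(\langle y_{is},v\rangle^2+\tau(\epsilon)^2\big). \tag{17}$$

For the proof, put $\xi=x-\beta_s^*$ and $H=2\langle y_{is},v\rangle^2+2\langle\xi,v\rangle^2$, so that $H\ge\langle x-\beta_i,v\rangle^2$. Every outer normal of $W_i$ has $i$-th coordinate $-1/\sqrt2$. The divergence theorem gives
$$\int_{\partial W_i}Hf_s=\sqrt2\,\mathbb E_s[\Xi\,\mathbf 1_{W_i}],\qquad\Xi=\xi_iH-\partial_iH .$$
Since $\mathbb E_s\Xi=0$, we may replace $W_i$ by its complement, up to sign. Gaussian moment bounds give $\|\Xi\|_{L^t}\le C\sqrt t\,(\langle y_{is},v\rangle^2+t)$ for $t\ge1$. Hölder's inequality with $t=\tau(\epsilon)^2$ proves (17).

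We also use the bound $\|\mathbb E_s[\xi\mathbf 1_A]\|\le\sqrt{\mathbb P_s(A)}$, which follows from Cauchy–Schwarz.

### B.3 Proof of Part 1

**The block.** Let $n=3^t\ge3$ and identify $[n]$ with $\mathbb F_3^t$. Let $N\ge n$ be an integer and $L=c_2N$. Here $c_2$ is a small universal constant, and $N$ exceeds a constant depending on $c_2$. The true centers are of two kinds:

- *line clusters* $L\mathbf 1_\Lambda$, one for each of the $n(n-1)/6$ affine lines $\Lambda$;
- *anchors* $L(e_i+le_{n+1})$, for $i\in[n]$ and integers $|l|\le N$.

The affine group is doubly transitive, so Section B.2 applies, with $M=2N+1+(n-1)/6\in[2N,3N]$. There are at most $3nN$ clusters, and their pairwise distances lie between $L$ and $N^2$.

Fix $i$. The anchors of $i$ leave $W_i$ with probability at most $ne^{-L^2/4}\le N^{-10}$. The same bound holds for the probability that any other cluster enters $W_i$, apart from the lines through $i$.

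Consider the identity $M(\beta_i-Le_i)=\sum_s\mathbb E_s[(x-Le_i)\mathbf 1_{W_i}]$. The offsets of the anchors of $i$ cancel, and the rare events above contribute at most $1$ in norm. For the lines through $i$, the sets $\Lambda\setminus\{i\}$ are disjoint, so these clusters contribute at most $L\sqrt n+n/2$. Hence
$$\|\beta_i-Le_i\|\le c_2\sqrt n+1\le L/4,\qquad b\ge L/2 .$$

The same disjointness gives, for every unit vector $v$,
$$\sum_{\Lambda\ni i}\langle L\mathbf 1_\Lambda-\beta_i,v\rangle^2\le4L^2+n(c_2\sqrt n+1)^2\le6L^2+2N .$$
Apply (17) with $\epsilon=1/2$ to the lines through $i$, and with $\epsilon=N^{-10}$ to all other clusters. The left side of (16) is at most $C(c_2^2N^2+N)$, while $bM\ge c_2N^2$. So (16) holds when $c_2$ is small and $N$ is large.

By symmetry, each line cluster has share at most $1/3$ in every cell. It is also at distance at least $\sqrt2L-L/4>L$ from every fitted center. Hence, if $R\le L/10$, it lies in $S_0^*$ for every faithful $R$-association. This remains true after combining blocks with $\zeta$ small and $\lambda$ large.

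**Choice of parameters.** Set $N=\lceil10R/c_2\rceil$. Let $n$ be the largest power of $3$ not exceeding $\min\{d-1,\ k/(6N)\}$. The assumed range of $R$ ensures that $N$ is large enough and that $3\le n\le N$.

Combine $\lfloor k/(6nN)\rfloor\ge1$ copies of the block, which use at most $k/2$ clusters, and pad them. The number of line clusters is at least
$$\frac{k}{12nN}\cdot\frac{n^2}9\ge c\min\Big\{\frac{k^2}{R^2},\ \frac{kd}R\Big\}.$$
This proves Part 1. ∎

### B.4 Proof of Part 2

Let $n=\lfloor(k-2)/2\rfloor$ and $L=c_3n/\sqrt{\log n}$, with $c_3$ small and $n$ large. The block has one cluster at the origin and the $2n$ anchors $L(e_i\pm e_{n+1})$. Section B.2 applies with $M=2+1/n$.

The origin cluster has share $1/n$ in each cell. Each anchor leaves its own cell with probability at most $n^{-10}$. The centroid identity gives $\|\beta_i-Le_i\|\le2$, and so $bM\ge L$. By (17), the left side of (16) is at most
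$$C\frac{\sqrt{\log n}}{n}L^2+1=Cc_3L+1 .$$
Thus (16) holds.

Keep this block in place and pad it with one or two Gaussians, translated in linearly independent directions. Let $R\le L/10$, and suppose the origin cluster belongs to $S_a^*$ for some $a\ge1$. Then some fitted center is within $R$ of the mean of $S_a^*$.

If $S_a^*$ contains a padding cluster, the distance from its mean to every fitted center tends to infinity with $\lambda$. So, for large $\lambda$, the set $S_a^*$ lies inside the block, and the fitted center is a small perturbation of some $\beta_i$.

Exactly two clusters of the block have $i$-th coordinate $L$, and all others have $i$-th coordinate $0$. Since $S_a^*$ contains the origin cluster, its mean has $i$-th coordinate at most $2L/3$. The fitted center has $i$-th coordinate at least $L-3$. Their distance exceeds $L/10$, a contradiction. Hence the origin cluster lies in $S_0^*$. ∎
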